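\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VWR}{\mathrm{VWR}_{\gamma}}
\newcommand{\VSR}{\mathrm{VSR}_{\gamma}}

\title{Using the Zero Diagonal: A Short Proof of\\ PAC-Bayes Spectral Control for Margin-aware Error Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FragileFlow theorem of Li, Wang, Hu, Huang and Dong bounds the vulnerable worst-option risk of a randomized predictor by the spectral norm of its empirical error-flow matrix, plus a complexity term. Its proof passes through a matrix deviation bound, obtained from Hoeffding's lemma and nets of the sphere. In this paper, we prove the theorem in half a page, under the same hypotheses and with the same constants. The matrix has a zero diagonal, so its norm conversion costs $\sqrt{K-1}$ for $K$ options, whereas the theorem allows $\sqrt K$. This small difference pays for a linear PAC-Bayes argument with the fixed parameter $1/K$, which we carry out from a second-order Taylor inequality. No net, Hoeffding bound or parameter optimization is needed. The proof also gives more: the original complexity term can be replaced by one sixth of its square.
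\end{abstract}

\section{Introduction}

A model that is accurate on average can still be unreliable on one class, especially when its inputs are perturbed. For this reason, several generalization bounds keep track of a whole matrix of class-to-class errors~\cite{morvant,jin,zhu}. FragileFlow~\cite{li} brings this approach to the adaptation of language and vision--language models. Its matrix records the probability assigned to wrong options on examples with a small or negative margin. Its main theorem~\cite[Theorem~2.10]{li} bounds the largest column sum of the population matrix by $\sqrt K$ times the spectral norm of the empirical one, plus a PAC-Bayes complexity term.

The existing proof first bounds the spectral norm of the difference between the two matrices. This creates two difficulties. First, the spectral norm is a supremum over pairs of unit vectors, which the proof handles with a net and a union bound over as many as $9^{2K}$ bilinear forms. Second, the complexity term is a square root of a Kullback--Leibler divergence. Such a term comes from optimizing the parameter of an exponential moment, and the best parameter depends on the posterior, while the theorem must hold for all posteriors at once.

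We remove the first difficulty by treating each column sum as a scalar risk, as is done for worst-group bounds~\cite{ye,qin}. We remove the second by using the zero diagonal. A linear PAC-Bayes bound~\cite{catoni,mcallester13} with the fixed parameter $1/K$ needs no optimization, but it divides the empirical risk by $1-\frac1{2K}$. A column has at most $K-1$ nonzero entries, and
\[
\sqrt{K-1}\le\Bigl(1-\frac1{2K}\Bigr)\sqrt K ,
\]
so the coefficient $\sqrt K$ in the theorem already covers this loss. The paper makes three contributions:
\begin{itemize}
\item We give a self-contained proof of the FragileFlow theorem at full strength. It uses elementary bounds on the exponential and one application each of the Markov, Jensen and Cauchy--Schwarz inequalities.
\item We show by the same proof that the complexity term can be taken of order $1/m_{\min}$ rather than $1/\sqrt{m_{\min}}$, where $m_{\min}$ is the smallest class size. The empirical term is unchanged.
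\item We pass this improvement on to the worst-class error of the deterministic model, under the stability condition of~\cite{li}.
\end{itemize}

\section{Methodology}
\label{sec:method}

\subsection{Prediction and Perturbation Setting}

We begin by recalling the setting and notation of~\cite{li}. There are $K\ge2$ options, indexed by $[K]=\{1,\dots,K\}$.

\begin{definition}[Scores and margins]
Trainable coordinates $w\in\mathbb R^{d_{\mathrm{train}}}$ determine a model $\theta=\theta(w)$ with real scores $s_\theta(x,k)$, jointly measurable in $(w,x)$. Its option probabilities and margins are
\[
p_\theta(k\mid x):=\frac{e^{s_\theta(x,k)}}{\sum_{i=1}^K e^{s_\theta(x,i)}},
\qquad
\Delta_\theta(x,j):=s_\theta(x,j)-\max_{i\ne j}s_\theta(x,i).
\]
\end{definition}

\begin{definition}[Perturbed data]
Let $S=\{(x_r,y_r)\}_{r=1}^m$ be an i.i.d.\ sample from $\D$. A perturbation rule $\Pi$, fixed independently of $S$, replaces each $x_r$ by an independent draw $x'_r\sim\Pi(\cdot\mid x_r,y_r)$. We write $S'=\{(x'_r,y_r)\}_{r=1}^m$ for the result, $\D'$ for the law of one perturbed pair, and $\D'_j$ for the law of $x'$ given $y=j$. The class counts are $m_j:=|\{r:y_r=j\}|$, and $m_{\min}:=\min_j m_j$.
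\end{definition}

Given the counts, the $m_j$ perturbed inputs with label $j$ are i.i.d.\ from $\D'_j$. This is the only property of the sampling scheme that we use.

\subsection{Margin-aware Error Flow}

\begin{definition}[Error-flow matrices]
For $\gamma\ge0$ and $\kappa>0$, the margin gate is $g^\theta_{\gamma,\kappa}(x',j):=\sigma\bigl((\gamma-\Delta_\theta(x',j))/\kappa\bigr)$, where $\sigma(t)=1/(1+e^{-t})$. For a distribution $Q$ over $w$, define two $K\times K$ matrices with zero diagonal and, for $i\ne j$,
\begin{align*}
(\bar M^Q_{\D',\gamma})_{ij}
&:=\E_{w\sim Q}\,\E_{x'\sim\D'_j}\bigl[g^{\theta(w)}_{\gamma,\kappa}(x',j)\,p_{\theta(w)}(i\mid x')\bigr],\\
(\bar M^Q_{S',\gamma})_{ij}
&:=\E_{w\sim Q}\,\frac1{m_j}\sum_{r:\,y_r=j}g^{\theta(w)}_{\gamma,\kappa}(x'_r,j)\,p_{\theta(w)}(i\mid x'_r).
\end{align*}
\end{definition}

\begin{definition}[Vulnerable risks]
The population worst-option risk and the empirical spectral risk are
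\[
\VWR(Q;\D'):=\|\bar M^Q_{\D',\gamma}\|_1,
\qquad
\VSR(Q;S'):=\|\bar M^Q_{S',\gamma}\|_2 ,
\]
where $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_2$ is the largest singular value.
\end{definition}

\subsection{PAC-Bayes Spectral Control with a Fixed Parameter}

In the next statement, inequality~\eqref{eq:original} is Theorem~2.10 of~\cite{li}, and inequality~\eqref{eq:fast} is the stronger form that our proof reaches first.

\begin{theorem}[Spectral control of vulnerable risk]
\label{thm:main}
Fix $\gamma\ge0$, $\kappa>0$, $\delta\in(0,1)$ and a prior $P$ over $w$ that does not depend on the sample. Condition on the perturbation rule and on the class counts, with $m_{\min}\ge1$. With probability at least $1-\delta$, every posterior $Q$ satisfies
\begin{equation}
\label{eq:original}
\VWR(Q;\D')\le\sqrt K\,\VSR(Q;S')
+\underbrace{2\sqrt{\frac{2K\bigl(\KL(Q\|P)+2K\ln9+\ln\frac2\delta\bigr)}{m_{\min}}}}_{=:B(Q)} .
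\end{equation}
On the same event, every posterior $Q$ also satisfies
\begin{equation}
\label{eq:fast}
\VWR(Q;\D')\le\sqrt K\,\VSR(Q;S')
+\underbrace{\frac{4K\bigl(\KL(Q\|P)+\ln\frac K\delta\bigr)}{3\,m_{\min}}}_{=:\varepsilon(Q)} .
\end{equation}
\end{theorem}

Both bounds have the same empirical term, the one that the FragileFlow regularizer penalizes. Their complexity terms satisfy $\varepsilon(Q)\le B(Q)^2/6$. The left side never exceeds $1$, so~\eqref{eq:original} is informative only when $B(Q)<1$, and in that range $\varepsilon(Q)$ is at least six times smaller. Appendix~\ref{app:main} contains the complete proof.

\subsection{From the Posterior to the Mean Model}

At test time, FragileFlow uses the single model $\theta(\mu)$ with $\mu=\E_{w\sim Q}[w]$. Li et al.\ relate its errors to the posterior risk through the following condition.

\begin{definition}[Worst-class risk and stability]
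Let $\mathrm{WCR}^{\mathrm{det}}(\theta;\D'):=\max_j\Pr_{x'\sim\D'_j}\bigl(\arg\max_k s_\theta(x',k)\ne j\bigr)$. For a posterior $Q$ with mean $\mu$, call $w$ \emph{stable} if $|s_{\theta(w)}(x',k)-s_{\theta(\mu)}(x',k)|\le\gamma/2$ for all $k$ and all inputs $x'$ in the support of $\D'$. The mean is \emph{$(\gamma,\rho)$-stable} if $w\sim Q$ is stable with probability at least $1-\rho$.
\end{definition}

\begin{corollary}[Deterministic worst-class risk]
\label{cor:det}
Let $\eta>0$ be such that the gate is at least $\eta$ whenever the margin is at most $\gamma$; one can always take $\eta=1/2$. On the event of Theorem~\ref{thm:main}, every posterior with a $(\gamma,\rho)$-stable mean satisfies
\[
\mathrm{WCR}^{\mathrm{det}}(\theta(\mu);\D')
\le\frac{1+e^\gamma}{\eta}\Bigl(\sqrt K\,\VSR(Q;S')+\varepsilon(Q)\Bigr)+\rho .
\]
\end{corollary}

This combines~\eqref{eq:fast} with~\cite[Proposition~2.13]{li}, whose argument we recall in Appendix~\ref{app:det}. It plays no part in the proof of Theorem~\ref{thm:main}.

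\section{Comparison of Proofs}
\label{sec:compare}

The proof in~\cite{li} is the only earlier proof of~\eqref{eq:original} that we know of. A shorter one can be assembled from known tools, so we compare with both. Table~\ref{tab:compare} lists what each proof needs.

\medskip\noindent\textbf{The net proof.}
The argument of~\cite[Appendix~A.3]{li} applies Hoeffding's lemma to a stratified bilinear form, derives a square-root PAC-Bayes bound for that form, and then uses a covering estimate and a net-to-norm lemma. Its Step~4 states the scalar bound at the optimal value of the exponential parameter, simultaneously for all $Q$. That value depends on $\KL(Q\|P)$, whereas change of measure gives one event for each fixed value, so the step calls for a further argument. Our parameter is always $1/K$, and the issue does not arise.

\medskip\noindent\textbf{The class-wise square-root route.}
Following~\cite{ye,qin}, one can apply a scalar square-root bound to each column sum and convert norms afterwards. McAllester's bound~\cite{mcallester99} does not suffice, because it has a term $\ln m_j$ that is absent from~\eqref{eq:original}. The logarithm can be avoided by a known device, the exponential moment of the squared gap (see, e.g.,~\cite{zitouni}). If $Z_j$ is the generalization gap of column $j$, one derives Hoeffding's tail bound for $Z_j$, integrates it to get $\E\exp(m_j\max\{Z_j,0\}^2)\le2$, changes measure, and uses Jensen's inequality again to move the square outside the posterior average. In our proof, the pointwise inequality~\eqref{eq:pointwise} takes the place of Hoeffding's lemma, and the tail bound, its integration and the second use of Jensen's inequality all disappear. The square root enters only in the last line, through $\min\{1,\varepsilon\}\le\sqrt\varepsilon$.

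\begin{table}[h]
\centering\small
\caption{\textbf{Ingredients of three proofs of~\eqref{eq:original}.} All three also use Markov's inequality, a change of measure and Cauchy--Schwarz.}
\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
& Net proof~\cite{li} & Class-wise square root & This paper\\
\midrule
Scalar statistics controlled & up to $9^{2K}$ & $K$ & $K$\\
Covering and net-to-norm lemmas & yes & no & no\\
Hoeffding's lemma & yes & yes & no\\
Device for adapting to $\KL(Q\|P)$ & needed & squared-gap moment & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Confusion Matrices and Worst-class Risk}

Morvant, Ko\c{c}o and Ralaivola~\cite{morvant} introduced PAC-Bayes bounds for confusion matrices with the diagonal removed, using matrix concentration in the operator norm. Jin et al.~\cite{jin} converted such bounds into bounds on worst-class robust error, and Zhu et al.~\cite{zhu} use the same norm conversion for long-tailed recognition. Li et al.~\cite{li} introduced the gated matrix studied here; the definitions in Section~\ref{sec:method} and the statement~\eqref{eq:original} are theirs. For worst-group risk, Ye, Zheng and Zhang~\cite[Theorem~4.2]{ye} and Qin et al.~\cite[Theorem~1]{qin} apply a square-root PAC-Bayes bound to each group and take a union bound. These are the closest precedents for our reduction to column sums, which we do not claim as new.

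\subsection{Linear PAC-Bayes Bounds}

Bounds that accept a factor on the empirical risk in return for a complexity term of order $1/m$ are developed by Catoni~\cite{catoni}. The scalar inequality that we derive in Steps~1 and~2 is, for each class, McAllester's form of Catoni's bound~\cite[Theorem~2]{mcallester13}, with his $\lambda$ equal to $K$ and failure probability $\delta/K$. Its ingredients are classical as well. The quadratic bound on $e^{-t}$ is a standard tool for lower tails of nonnegative variables (see Maurer~\cite{maurer}), and the Jensen step is the Donsker--Varadhan change of measure~\cite{dv}. What we add is the observation that the zero diagonal absorbs the factor on the empirical risk. This makes the linear bound sufficient for~\eqref{eq:original} and yields~\eqref{eq:fast}.

\section{Conclusion}

We proved the FragileFlow theorem from a single exponential moment of each column sum. The gap between $\sqrt{K-1}$ and $\sqrt K$ allows the parameter of that moment to be fixed in advance, which both shortens the proof and improves the rate to $1/m_{\min}$. The proof uses no special property of the sigmoid or the softmax. It applies whenever each example contributes a nonnegative off-diagonal column of total mass at most one, and so it also covers ordinary confusion matrices with the diagonal removed.

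\begin{thebibliography}{99}\small

\bibitem{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007. arXiv:0712.0248.

\bibitem{dv} M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem{jin} G.~Jin, S.~Wu, J.~Liu, T.~Huang, and R.~Mu. Enhancing robust fairness via confusional spectral regularization. In \emph{ICLR}, 2025. arXiv:2501.13273.

\bibitem{li} Z.~Li, B.~Wang, J.~Hu, X.~Huang, and Y.~Dong. FragileFlow: Spectral control of correct-but-fragile predictions for foundation model robustness. arXiv:2605.08896, 2026.

\bibitem{maurer} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), 2003.

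\bibitem{mcallester99} D.~McAllester. PAC-Bayesian model averaging. In \emph{COLT}, pages 164--170, 1999.

\bibitem{mcallester13} D.~McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.

\bibitem{morvant} E.~Morvant, S.~Ko\c{c}o, and L.~Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. In \emph{ICML}, 2012. arXiv:1202.6228.

\bibitem{qin} Y.~Qin, X.~Shen, B.~Wang, and C.~Shui. Fair generalization in medical imaging: Controlling worst-group risk beyond the empirical sample. arXiv:2612.41704.

\bibitem{ye} W.~Ye, G.~Zheng, and A.~Zhang. Improving group robustness on spurious correlation via evidential alignment. In \emph{KDD}, 2025. arXiv:2506.11347.

\bibitem{zhu} Z.~Zhu, G.~Jin, H.~Zhu, et al. Confusion-aware spectral regularizer for long-tailed recognition. arXiv:2603.16732, 2026.

\bibitem{zitouni} A.~Zitouni, M.~Hennequin, J.~Agoun, R.~Horache, N.~Kabachi, and O.~Rivasplata. PAC-Bayesian reinforcement learning trains generalizable policies. arXiv:2510.10544, 2025.

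\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
All probabilities over $S'$ are conditional on the class counts. Put $c:=1-\frac1{2K}\ge\frac34$ and
\[
\ell_j(w,x'):=g^{\theta(w)}_{\gamma,\kappa}(x',j)\sum_{i\ne j}p_{\theta(w)}(i\mid x')\in[0,1].
\]
Let $L_j(w)$ be the mean of $\ell_j(w,\cdot)$ under $\D'_j$, and let $\widehat L_j(w)$ be its average over the $m_j$ inputs of $S'$ with label $j$. The nonnegative matrices $\bar M^Q_{\D',\gamma}$ and $\bar M^Q_{S',\gamma}$ have $j$-th column sums $\E_QL_j$ and $\E_Q\widehat L_j$. In particular, $\VWR(Q;\D')=\max_j\E_QL_j\le1$.

\medskip\noindent\textbf{Step 1: One exponential moment.}
For $\ell\in[0,1]$, Taylor's theorem and $\ell^2\le\ell$ give
\begin{equation}
\label{eq:pointwise}
e^{-\ell/K}\le1-\frac\ell K+\frac{\ell^2}{2K^2}\le1-\frac{c\,\ell}K .
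\end{equation}
For fixed $w$, independence within class $j$ then yields
\[
\E_{S'}\,e^{-m_j\widehat L_j(w)/K}\le\Bigl(1-\frac{cL_j(w)}K\Bigr)^{m_j}\le e^{-c\,m_jL_j(w)/K}.
\]
That is, the bounded function $F_j:=\frac{m_j}K\bigl(cL_j-\widehat L_j\bigr)$ satisfies $\E_{S'}\,e^{F_j(w)}\le1$.

\medskip\noindent\textbf{Step 2: From the prior to every posterior.}
Since $P$ does not depend on the sample, $\sum_{j}\E_P\,e^{F_j}$ has expectation at most $K$. By Markov's inequality, it is at most $K/\delta$ with probability at least $1-\delta$. We work on this event, which does not involve $Q$. Both claims are trivial if $\KL(Q\|P)=\infty$. Otherwise let $h=dQ/dP$. For every $j$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\E_QF_j-\KL(Q\|P)=\E_Q\ln\frac{e^{F_j}}h\le\ln\E_Q\frac{e^{F_j}}h\le\ln\E_P\,e^{F_j}\le\ln\frac K\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: The zero diagonal.}
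Column $j$ of $\bar M^Q_{S',\gamma}$ has at most $K-1$ nonzero entries, and its Euclidean length is at most $\|\bar M^Q_{S',\gamma}\|_2$. By Cauchy--Schwarz and $c^2K=K-1+\frac1{4K}$,
\begin{equation}
\label{eq:diagonal}
\E_Q\widehat L_j\le\sqrt{K-1}\;\VSR(Q;S')\le c\sqrt K\;\VSR(Q;S').
\end{equation}
The definition of $F_j$, together with~\eqref{eq:jensen}, \eqref{eq:diagonal} and $c\ge\frac34$, now gives
\[
\E_QL_j=\frac1c\,\E_Q\widehat L_j+\frac K{c\,m_j}\,\E_QF_j\le\sqrt K\,\VSR(Q;S')+\varepsilon(Q).
\]
Maximizing over $j$ proves~\eqref{eq:fast}. Finally, $\ln K\le2K\ln9$ implies $\varepsilon(Q)\le B(Q)^2/6$. As $\VWR(Q;\D')\le1$, we conclude that
\[
\VWR(Q;\D')-\sqrt K\,\VSR(Q;S')\le\min\{1,\varepsilon(Q)\}\le\sqrt{\varepsilon(Q)}\le B(Q),
\]
which is~\eqref{eq:original}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:det}}
\label{app:det}

\begin{proof}
We follow~\cite[Appendices~A.5--A.6]{li}. Suppose that $\theta(\mu)$ errs on a pair $(x',j)$ in the support of $\D'$, so that $\Delta_{\theta(\mu)}(x',j)\le0$. If $w$ is stable, then $\Delta_{\theta(w)}(x',j)\le\gamma$, and the gate is at least $\eta$. Writing $p_k=p_{\theta(w)}(k\mid x')$, we also have $p_j\le e^\gamma\max_{i\ne j}p_i\le e^\gamma(1-p_j)$, and hence $1-p_j\ge(1+e^\gamma)^{-1}$. Therefore, for every $w$ and every pair $(x',j)$ in the support,
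\[
\mathbf 1\{\theta(\mu)\text{ errs on }(x',j)\}\le\frac{1+e^\gamma}\eta\,\ell_j(w,x')+\mathbf 1\{w\text{ is not stable}\}.
\]
Average over $w\sim Q$ and $x'\sim\D'_j$, maximize over $j$, and apply~\eqref{eq:fast}.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Deviation bounds.}
Theorem~\ref{thm:main} compares a population column sum with $\sqrt K$ times an empirical spectral norm, and the rate $1/m_{\min}$ relies on the room in that coefficient. We make no claim about $\|\bar M^Q_{\D',\gamma}-\bar M^Q_{S',\gamma}\|_2$, which is an intermediate quantity in the proof of~\cite{li} and does not appear in the theorem. To compare population and empirical column sums with coefficient one, the square-root route of Section~\ref{sec:compare} is the appropriate tool, and~\eqref{eq:fast} does not supersede it.

\paragraph{Dependence of the perturbation on the model.}
As in~\cite{li}, the perturbation rule is fixed independently of the sample. Neither theorem covers adversarial examples generated against a model trained on that same sample.

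\end{document}
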